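# Root-n estimation of the variance subspace of a time series whose conditional mean is learned slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonparametric AR-ARCH series, volatility is driven by linear combinations of $q$ lagged squared residuals. These residuals are unobserved, and they can be recovered only slowly when the mean function is rough or has many lags. It is shown that this need not slow the estimation of the subspace spanned by the combinations.

The series is assumed stationary and ergodic, with a continuous mean function of $p$ lags. The unknown variance function is infinitely differentiable, has a nonvanishing derivative in its last lag, and identifies the subspace on a known bounded set. The innovations are i.i.d. with an unknown positive analytic density that satisfies an integrability condition. They may be Gaussian.

Under these conditions, any estimator of the mean with a known polynomial rate on compact sets, however slow, yields a root-n consistent and asymptotically normal estimator of the subspace. This covers every $p$ and every Hölder exponent $\alpha>0$. In a Gaussian example where squared observations replace squared residuals, no estimator improves on $n^{-4\alpha/p}/\ln n$ uniformly over a Hölder ball.

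*Keywords:* Dimension reduction; Fredholm equation; Generated regressors; Heteroscedasticity; Higher-order orthogonality; Time series

## 1. Introduction

Since Engle (1982), the risk attached to a time series forecast has usually been modelled through past squared residuals. Masry and Tjøstheim (1995) allowed the mean and variance functions to be nonparametric, and Xia et al. (2002) introduced single-index volatility models. For parametric nonlinear AR-GARCH models, root-n inference is available (Meitz and Saikkonen, 2011).

Sufficient dimension reduction seeks the few linear combinations of the past that matter. Park et al. (2010) developed it for time series, and Park and Samadi (2014) applied it to the variance of a series with mean zero. Park and Samadi (2020) treated both mean and variance, but their theory for the variance uses the true residuals.

Da Silva et al. (2023) took up this difficulty and worked with fitted residuals. For twice differentiable link functions and a variance subspace of dimension $\tilde d$, their Theorem 3.2 states the rate $(\ln n/n)^{2/(\tilde d+4)}$. Their article leads to a basic question: how much is lost by not observing the residuals?

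Results for regression suggest that the loss can be large. Orthogonal estimating equations usually require the mean to be estimated faster than $n^{-1/4}$ (Chernozhukov et al., 2018). For a twice differentiable link, this allows at most three mean indices. Variance subspaces in regression are studied by Ma and Zhu (2019) and Na and Kolar (2021), and the rates of the latter contain a term due to the fitted mean. A rough mean also slows the minimax rate for the variance (Wang et al., 2008). With $p$ covariates and Hölder exponent $\alpha\le1$, even a constant variance is root-n estimable only if $\alpha\ge p/4$ (Aronow and Lopatto, 2026). Our problem looks harder still, because the fitted mean contaminates the regressors as well as the response.

In this article we show that there is no such threshold when volatility is driven by residuals. We assume a stationary ergodic series with i.i.d. innovations and a positive analytic innovation density. We also assume an infinitely differentiable variance function with a nonvanishing derivative in its last lag. Appendix A gives the full conditions. Starting from any estimator of a continuous mean function with a known polynomial rate on compact sets, we obtain:

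- the transition density of the unobserved residuals on compact sets, at any rate $n^{-\nu}$ with $\nu<1/2$;
- the variance subspace at rate $n^{-1/2}$, with a Gaussian limit and a consistent estimate of its dimension;
- the excess forecast loss of the fitted mean on a bounded region, with error $O_p(n^{-1/2})$.

Our conditions on the variance and the innovations are stronger than those of da Silva et al. (2023). Our conditions on the mean are much weaker.

The reason for the result is that an error in the fitted mean enters twice. It shifts the current residual, and it shifts the argument of the next $q$ variances. Later observations therefore measure it a second time, although they are contaminated by later errors. Since the mean has finite memory, this chain closes into a Fredholm equation for the powers of the error. The main work is to prove that the homogeneous equation has only the zero solution.

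Several ingredients have precedents.

- Higher-order bias correction is developed by Robins et al. (2008), Mackey et al. (2018) and Bonhomme et al. (2024, 2026).
- Jin et al. (2025) obtain orthogonality of arbitrarily high order in the partially linear model with non-Gaussian noise, and prove a barrier for Gaussian noise. Our mechanism is different and includes the Gaussian case.
- Expansions in the moments of a small measurement error appear in Chesher (1991) and Evdokimov and Zeleneev (2023). Here the error is an unknown rough function of the past.
- Hu and Shum (2012) use neighbouring observations as measurements of a hidden state. Linton and Mammen (2005) use integral equations of the second kind in ARCH estimation.

Section 2 states the model. Section 3 constructs the estimators and gives the main theorems. Section 4 treats a variance driven by observations, and Section 5 concludes. The assumptions are in Appendix A and the proofs in Appendix B.

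## 2. Notations and assumptions

Let $X_{t-1}=(x_{t-1},\dots,x_{t-p})^\top$ and $\mathbf v_t=(\varepsilon_{t-1}^2,\dots,\varepsilon_{t-q}^2)^\top$. We observe $x_1,\dots,x_n$ from

$$x_t=\mu(X_{t-1})+\varepsilon_t,\qquad \varepsilon_t=\sigma(\mathbf v_t)e_t,\qquad \sigma^2(\mathbf v)=g(\Gamma^\top\mathbf v).\tag{2.1}$$

The $e_t$ are i.i.d. with density $\varphi$, and $e_t$ is independent of the history $\mathcal F_{t-1}$. The $q\times\tilde d$ matrix $\Gamma$ has orthonormal columns, and our target is the projection $\Pi=\Gamma\Gamma^\top$. All of $\mu,g,\varphi,\Gamma$ and $\tilde d$ are unknown. The multi-index mean $\mu(X)=f(\Phi_d^\top X)$ is included for every $d\le p$.

Put $r=p+q$. The state $S_t=(x_{t-1},\dots,x_{t-r})$ is a Markov chain, and $\mathbf v_t$ is a function of $S_t$. With $\varphi_\sigma(z)=\varphi(z/\sigma)/\sigma$, the transition density of the residuals is

$$k(z\mid\mathbf v)=\varphi_{\sigma(\mathbf v)}(z).$$

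Given $\mathcal F_{t-1}$, the law of $(\varepsilon_t,\varepsilon_{t+1},\dots)$ depends only on $\mathbf v_t$. Write $\mathbf v'=(v_1,\dots,v_{q-1})$. The density of $(h+\varepsilon_0,\varepsilon_1,\dots,\varepsilon_l)$ given $\mathbf v_0=\mathbf v$ is

$$\kappa(z_0,\dots,z_l;h,\mathbf v)=k(z_0-h\mid\mathbf v)\,k\big(z_1\mid (z_0-h)^2,\mathbf v'\big)\cdots .$$

We set $\kappa=1$ for an empty list of arguments. For $\mathbf z=(z_0,\dots,z_q)$, let $\mathbf z_{<j}=(z_0,\dots,z_{j-1})$ and $\mathbf z^\star=(z_{q-1}^2,\dots,z_0^2)$. For bounded, compactly supported $\chi$, define

$$\theta(\chi)=\int\chi(\mathbf z)\,k(z_q\mid\mathbf z^\star)\,d\mathbf z .$$

Fix any $R_0\ge2$ and let $U=[-R_0,R_0]^r$. Let $\mathcal D_Y=[-Y,Y]\times[0,Y^2]^q$. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the class of functions with $|\mu|\le1$ and $|\mu(X)-\mu(X')|\le\|X-X'\|^\alpha$.

We work under (A1)–(A5) of Appendix A. In particular, (A4) supplies a pilot estimator $\hat\mu$ with error $O_p(n^{-c})$ on compact sets, for a known $c>0$.

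## 3. Estimation methodology

### 3.1. Observable functions

Fix integers $K\ge2$, $R>R_0$ and $Y$, and put $\mathcal C=[-R,R]^r$. Regard two pilots $\hat\mu$ and $\hat k>0$ as fixed, and suppose that

$$\sup_{[-R,R]^p}|\hat\mu-\mu|\le\delta\le1,\qquad\|\hat k-k\|_{C^{K+1}(\mathcal D_Y)}\le\eta\le\delta .\tag{3.1}$$

Put $\rho=\delta\eta+\delta^{K+1}$. For every function $\chi$ used below, we require

$$Y-1>\max\Big\{R+\sup_{[-R,R]^p}|\hat\mu|,\ \sup_{\mathbf z\in\operatorname{supp}\chi}\|\mathbf z\|_\infty\Big\}.\tag{3.2}$$

Define

$$y_t=x_t-\hat\mu(X_{t-1}),\qquad h_t=y_t-\varepsilon_t,\qquad\mathbf w_t=(y_{t-1}^2,\dots,y_{t-q}^2)^\top .$$

Both $h_t$ and $\mathbf w_t$ are functions of $S_t$. Given $S_0$, a path can be specified by $x_0,x_1,\dots$ or by $y_0,y_1,\dots$, and this change of variables preserves Lebesgue measure. Let $\hat\kappa$ be $\kappa$ with $\hat k$ in place of $k$.

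Call a function $o$ on $\mathcal C$ *observable*, with *proxy* $\Xi$, if

$$o(s)=E[\Xi(S_0,x_0,\dots,x_J)\mid S_0=s],$$

where $\Xi$ is computed from the pilots alone and has a bounded conditional second moment on $\mathcal C$.

A *window operator* acts on vector functions on $\mathcal C$ by

$$(\mathcal Wu)(s)=\sum_{j=0}^J\int_{[-R,R]^j}b_j(s,x_0,\dots,x_{j-1})\,u(S_j)\,dx,\qquad S_0=s.$$

Its matrix kernels $b_j$ are computed from the pilots and satisfy

$$|\mathcal W|:=\sum_j\sup_s\Big(\int\|b_j\|^2dx\Big)^{1/2}<\infty .$$

Window operators are closed under composition, and they are bounded in both the supremum norm and $L^2(\mathcal C)$. Those whose terms all have $j\ge r$ are exactly the integral operators with $\sup_s\|Q(s,\cdot)\|_2<\infty$, where $Q$ is the kernel.

The *twin* of $\mathcal W$ is

$$(\widetilde{\mathcal W}u)(s)=\sum_jE\Big[\frac{b_j\,1\{|x_0|,\dots,|x_{j-1}|\le R\}}{\hat\kappa(y_0,\dots,y_{j-1};0,\mathbf w_0)}\,u(S_j)\ \Big|\ S_0=s\Big].$$

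By the Markov property, the twin of a composition is the composition of the twins. Twins also preserve observability: replace $u(S_j)$ by its proxy started at time $j$. Finally, $k(\varepsilon_t\mid\mathbf v_t)/\hat k(y_t\mid\mathbf w_t)=1+O(\delta)$ along paths in the cube, so

$$\|\widetilde{\mathcal W}-\mathcal W\|_{\infty\to\infty}\le C\delta|\mathcal W|.\tag{3.3}$$

### 3.2. An expansion in the error of the fitted mean

The unknown function on $\mathcal C$ that governs the bias is

$$m(S_t)=\Big(\frac{h_t^a(\mathbf v_t-\mathbf w_t)^\beta}{a!\,\beta!}\Big)_{a\ge1,\ a+|\beta|\le K},\qquad\beta\in\mathbb N^q .$$

For $\chi$ as above, let $\theta^\circ(\chi)=\int\chi(\mathbf z)\hat k(z_q\mid\mathbf z^\star)d\mathbf z$ and

$$\Psi_\chi(s;\mathbf z)=\frac{\chi(\mathbf z)-\int\chi(\mathbf z_{<q},z)\hat k(z\mid\mathbf z^\star)dz}{\hat\kappa(\mathbf z_{<q};0,\mathbf w_0)},\qquad o_\chi(s)=E[\Psi_\chi(s;y_0,\dots,y_q)\mid S_0=s].$$

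For $0\le j\le q$, with $s$ and $\mathbf z_{<j}$ fixed, put

$$H_j(h,\mathbf v)=\int\chi(\mathbf z)\,\frac{\kappa(z_j,\dots,z_q;h,\mathbf v)-\kappa(z_j,\dots,z_{q-1};h,\mathbf v)\,\hat k(z_q\mid\mathbf z^\star)}{\hat\kappa(\mathbf z_{<q};0,\mathbf w_0)}\,dz_j\cdots dz_q .$$

Let $\hat H_j$ be the same expression with $\hat\kappa$ for $\kappa$. Let $\mathcal T_\chi$ be the window operator with row kernels

$$b_j=\hat\kappa(\mathbf y_{<j};0,\mathbf w_0)\,\big(\partial_h^a\partial_{\mathbf v}^\beta\hat H_j(0,\mathbf w_j)\big)_{a,\beta},\qquad\mathbf z_{<j}=\mathbf y_{<j},\quad0\le j\le q .$$

For $E\subset\mathcal C$ and $Z\subset\mathbb R^{q+1}$, define the *clearance* of $(E,Z)$ as $R-\sup\max_{0\le j<q}|x_j|$. The supremum is over paths with $S_0\in E$ and $(y_0,\dots,y_q)\in Z$.

**Lemma 3.1.** *Suppose that (A2), (A3), (3.1) and (3.2) hold, and that $(E,\operatorname{supp}\chi)$ has positive clearance. Then, uniformly on $E$,*

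$$o_\chi=\theta(\chi)-\theta^\circ(\chi)+\widetilde{\mathcal T}_\chi m+O(\|\chi\|_\infty\rho).$$

### 3.3. An equation for the unknown function

The term $\theta(\chi)-\theta^\circ(\chi)$ does not depend on $s$, so it can be differenced out. A *test* is a pair $(\psi,\chi)$ of functions on $\mathbb R^r$ and $\mathbb R^{q+1}$, with $\int_{\mathcal C}\psi>0$. Each is a product of tent functions on a box with rational corners. The clearance of a test is that of $(\mathcal C\cap\operatorname{supp}\psi,\operatorname{supp}\chi)$. Define the window operator

$$\mathcal G_\psi F=\psi\cdot\Big(F-\int_{\mathcal C}\psi F\Big/\int_{\mathcal C}\psi\Big).$$

A *design* consists of $R$, $Y$ and a finite list of tests, so there are countably many designs. For a design, define

$$\mathcal Au=\big(u_{1,0},\ (\mathcal G_{\psi_i}\mathcal T_{\chi_i}u)_i\big),\qquad o=\big(E[y_0\mid S_0=\cdot\,],\ (\widetilde{\mathcal G}_{\psi_i}o_{\chi_i})_i\big).$$

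Let $A_0(s)$ be the $j=0$ kernel of $\mathcal A$. Fix a box $Z_*$ that will support the functions $\chi$ of interest. The *margin* of the design is the smallest of $1$ and the following numbers:

1. the clearances of $(U,Z_*)$ and of the tests;
2. the slack in (3.2), for $Z_*$ and for the tests;
3. $\min_{\mathcal D_Y}\hat k$;
4. $\inf\{\|A_0(s)u\|:s\in\mathcal C,\ \|u\|=1\}$;
5. $\inf\{\|\mathcal Au\|_2:\|u\|_2=1\}$.

The margin is set to zero as soon as one of these is not positive. It is computed from the pilots alone. The next lemma is the central step of the article.

**Lemma 3.2.** *Suppose that $\mu$ is continuous and that (A2) and (A3) hold. For every $K$ and $Z_*$, some design has positive margin when the pilots are $(\mu,k)$.*

For a design with positive margin, let $A_0^+=(A_0^\top A_0)^{-1}A_0^\top$, and define

$$\mathcal P=I-A_0^+\mathcal A,\qquad\mathcal Q=\mathcal P^r,\qquad\mathcal B=\sum_{i<r}\mathcal P^iA_0^++\mathcal Q(\mathcal A^*\mathcal A)^{-1}\mathcal A^*.\tag{3.17}$$

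Adjoints are taken in $L^2(\mathcal C)$. The operator $\mathcal P$ has no $j=0$ term, so $\mathcal Q$ is an integral operator of the kind described in Section 3.1. The last term of $\mathcal B$ is then one too, and $\mathcal B$ is a window operator. Define the observable functions

$$\bar m=\sum_{i<K}(I-\widetilde{\mathcal B}\widetilde{\mathcal A})^i\,\widetilde{\mathcal B}o,\qquad\bar\theta_\chi=\theta^\circ(\chi)+o_\chi-\widetilde{\mathcal T}_\chi\bar m .$$

**Lemma 3.3.** *Suppose that (A2), (A3) and (3.1) hold and that the margin is at least $\lambda>0$. Then $\bar m=m+O(\rho)$ on $\mathcal C$. For bounded $\chi$ supported in $Z_*$,*

$$\bar\theta_\chi=\theta(\chi)+O(\|\chi\|_\infty\rho)\quad\text{on }U.$$

*The proxy of $\bar\theta_\chi$ is linear in $\chi$ and has conditional second moment $O(\|\chi\|_\infty^2)$. The constants depend only on the design, $\lambda$, $K$ and $k$.*

Enumerate the designs, and let $\lambda_j$ be their margins. Average their proxies with weights proportional to

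$$\big(2^{-j}\lambda_j-\tfrac12\max_i2^{-i}\lambda_i\big)_+ .$$

Write $\Xi_{\chi,t}$ and $\Xi^m_t$ for the averaged proxies of $\bar\theta_\chi$ and $\bar m$, started at time $t$. They are set to zero if all margins vanish. Their window length is bounded in terms of $K$ and $r$.

### 3.4. An iterative estimation procedure

Decrease $c$ if necessary so that $c\le1/(2q+4)$. Take $K\ge4/c$ and $\nu\in(1/2-c/4,1/2)$. The first half of the sample gives $\hat\mu$. Cut the second half into a fixed number of consecutive blocks of equal length, one for each pass below. Discard the last few starting times of each block, so that no window reaches the next block.

On a block $\mathcal I$, with pilots computed from earlier data, put

$$\hat\theta(\chi)=\sum_{t\in\mathcal I}1\{S_t\in U\}\,\Xi_{\chi,t}\Big/\sum_{t\in\mathcal I}1\{S_t\in U\}.\tag{3.18}$$

**Step 1: Initial estimation.** Estimate $k$ by a histogram of the fitted residuals and smooth it by Legendre projection, as detailed in Appendix B.4. This gives pilots $\hat k$ with rate exponent $\nu_0=c/2$.

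**Step 2: Improvement of $\hat k$.** On a new block, estimate the Legendre coefficients of $k$ by (3.18). This raises the exponent from $\nu_i$ to $\nu_{i+1}=\min(\nu_i+c/8,\nu)$. Repeat until it equals $\nu$.

**Step 3: Estimation of $\Pi$.** Let

$$\Lambda(\mathbf v)=\int(1-|z|)_+k(z\mid\mathbf v)dz,$$

and define $\hat\Lambda$ in the same way from $\hat k$. Let $\omega$ be smooth, positive on $(0,R_0)^q$ and zero elsewhere. Integration by parts shows that $\Theta=\int\omega\,\nabla\Lambda\,\nabla\hat\Lambda^\top d\mathbf v$ has entries $\theta(\chi_{ij})$, where

$$\chi_{ij}(\mathbf z)=-(1-|z_q|)_+\ \partial_i(\omega\,\partial_j\hat\Lambda)(\mathbf z^\star)\prod_{l<q}2(z_l)_+ .$$

Estimate these entries by (3.18) on the last block, to obtain $\hat\Theta$. Let $\hat d$ be the number of singular values of $\hat\Theta$ above $n^{-1/4}$. Let $\hat\Pi$ project onto the corresponding left singular vectors. This step adapts the gradient outer product of Samarov (1993).

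**Theorem 3.1** (Law of the residuals). *Suppose that (A1)–(A4) hold.*

*(a) For every $\nu<1/2$, $Y$ and $l$, Step 2 yields an estimator with $\|\hat k-k\|_{C^l(\mathcal D_Y)}=O_p(n^{-\nu})$.*

*(b) For finitely many continuous, compactly supported $\chi_i$, the vector $\sqrt n\{\hat\theta(\chi_i)-\theta(\chi_i)\}_i$, computed on the last block, converges in law to a centred Gaussian vector.*

**Theorem 3.2** (Variance subspace). *Suppose that (A1)–(A5) hold. Then $P(\hat d=\tilde d)\to1$, and $\sqrt n(\hat\Pi-\Pi)$ converges in law to a centred Gaussian matrix. In particular,*

$$\|\hat\Pi-\Pi\|=O_p(n^{-1/2}).\tag{3.19}$$

*If $\mu$ is locally Hölder with a known exponent $\alpha\in(0,1]$, then (A4) holds for a regressogram, whatever $p$ and $\alpha$ are. With this pilot and with $g,\Gamma,\varphi$ fixed, (3.19) holds uniformly over the $\mu\in\mathcal H_\alpha$ that satisfy (A1).*

**Theorem 3.3** (Forecast loss). *Suppose that (A1)–(A4) hold, and let $\mathcal I$ be the last block. The excess loss of the fitted mean and the loss of the ideal forecast,*

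$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}1\{S_t\in U\}(\hat\mu-\mu)^2(X_{t-1})\qquad\text{and}\qquad\frac1{|\mathcal I|}\sum_{t\in\mathcal I}1\{S_t\in U\}\,\varepsilon_t^2,$$

*can both be estimated with error $O_p(n^{-1/2})$.*

**Remark 3.1.** We have $\sigma^2(\mathbf v)/\sigma^2(0)=\{k(0\mid0)/k(0\mid\mathbf v)\}^2$. Theorem 3.1(a) therefore also estimates the variance function on compact sets, up to a constant factor.

**Remark 3.2.** The following picture motivates Lemma 3.2 for Gaussian innovations. Suppose that $h_t$ acts like independent Gaussian noise of variance $\tau$. At time $t$ it merely inflates the variance. However, the regression of $h_t$ on $y_t$ has slope $\tau/\{\sigma^2(\mathbf v_t)+\tau\}$, which involves $\varepsilon_{t-q}$. The law of $y_{t+1}$ then depends on a residual $q+1$ steps back, and no change in $k$ can imitate this.

### 3.5. Selection of hyperparameters

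Any upper bound can serve as $p$, and $d$ is never used. An upper bound $\bar q$ for $q$ is also enough. Step 1 does not require the last lag to be active, so it can be run with $\bar q$ lags to estimate $k$ in $C^1(\mathcal D_1)$ at a polynomial rate. By (A2), $\partial k(0\mid\mathbf v)/\partial v_q\ne0$. Hence the largest $j$ with $\sup_{\mathcal D_1}|\partial\hat k/\partial v_j|>1/\ln n$ equals $q$ with probability tending to one.

## 4. Comparison with a variance driven by observations

Take $p\ge2$, $q=2$, standard Gaussian innovations and $g(v)=2-1/(1+v)$. Let $\Gamma=(\cos\vartheta,\sin\vartheta)^\top$ with $\vartheta\in[\pi/4,\pi/3]$, and let $\mu\in\mathcal H_\alpha$. Model R is (2.1). Model O is the same, except that its conditional variance is $g(x_{t-1}^2\cos\vartheta+x_{t-2}^2\sin\vartheta)$. Both models are taken in their stationary regime.

**Theorem 4.1.** *In Model R, $\|\hat\Pi-\Pi\|=O_p(n^{-1/2})$ uniformly in $(\mu,\vartheta)$. In Model O, even with $g$ and $\varphi$ known, there is $c_0>0$ such that*

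$$\liminf_{n\to\infty}\ \inf_{\check\Pi}\ \sup_{\mu,\vartheta}\ P\big(\|\check\Pi-\Pi\|\ge c_0\,n^{-4\alpha/p}/\ln n\big)\ge1/3 .$$

Thus, in this example, the model with observed regressors is the harder one whenever $p>8\alpha$. The lower bound adapts the mixture argument of Wang et al. (2008), and we do not claim that it is sharp.

## 5. Concluding remarks

Under (A1)–(A5), not observing the residuals costs nothing in the rate for the variance subspace. This holds for every number of lags and every Hölder exponent of the mean.

The result concerns rates and limit laws. The estimator is not claimed to be efficient, and we have not implemented it. Its constants may be large when $c$ is small or the ARCH effect is weak. We do not improve the estimation of the mean subspace. Whether independence of the innovations can be replaced by conditional moment restrictions is left open.

## Appendix A. Assumptions

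**(A1)** The function $\mu$ is continuous, and $\{x_t\}$ is strictly stationary and ergodic.

**(A2)** The function $\sigma$ is positive and infinitely differentiable on $[0,\infty)^q$, and $\partial\sigma/\partial v_q$ never vanishes.

**(A3)** The density $\varphi$ is positive and real analytic on $\mathbb R$, with mean zero and variance one. For every $l\ge0$, $\int(1+z^2)|z^l\varphi^{(l)}(z)|dz<\infty$.

**(A4)** A function $\hat\mu$ on $\mathbb R^p$ is computed from the first half of the sample. For a known $c>0$ and every $R$, $\sup_{[-R,R]^p}|\hat\mu-\mu|=O_p(n^{-c})$.

**(A5)** The vectors $\nabla\sigma(\mathbf v)$, $\mathbf v\in(0,R_0)^q$, span the column space of $\Gamma$.

**Remark A.1.** Condition (A2) holds for linear ARCH with a positive intercept, nonnegative coefficients and a positive last coefficient. Condition (A3) holds for standardized Gaussian, logistic and finite Gaussian mixture densities, and for Student densities with more than two degrees of freedom. Symmetry is not needed. Given (A2), condition (A5) is automatic if $\tilde d=1$, or if $\sigma$ is analytic and $\tilde d$ is minimal. No mixing rate is assumed, and no moment of $x_t$.

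## Appendix B. Proofs

### B.1. Proof of Lemma 3.1

Fix $S_0=s\in E$. In $\Psi_\chi$, replace $y_q,\dots,y_0$ by $\varepsilon_q,\dots,\varepsilon_0$ one at a time. We have $y_j=h_j+\varepsilon_j$, where $h_j$ is $\mathcal F_{j-1}$-measurable. Conditioning the $j$th difference on $\mathcal F_{j-1}$ therefore gives

$$o_\chi(s)=E[\Psi_\chi(s;\varepsilon_0,\dots,\varepsilon_q)\mid S_0=s]+\sum_{j=0}^qE[H_j(h_j,\mathbf v_j)-H_j(0,\mathbf v_j)\mid S_0=s],$$

where $H_j$ is taken at $\mathbf z_{<j}=\mathbf y_{<j}$. The first term equals

$$\int\frac{\kappa(\mathbf z_{<q};0,\mathbf v_0)}{\hat\kappa(\mathbf z_{<q};0,\mathbf w_0)}\,\chi(\mathbf z)\,(k-\hat k)(z_q\mid\mathbf z^\star)\,d\mathbf z=\theta(\chi)-\theta^\circ(\chi)+O(\|\chi\|_\infty\delta\eta).$$

By positive clearance, $H_j$ vanishes unless $S_0,\dots,S_j\in\mathcal C$. In that case $h_j$ and $\mathbf v_j-\mathbf w_j$ are $O(\delta)$. The $C^1$ norm of $H_j-\hat H_j$ is $O(\|\chi\|_\infty\eta)$. Replacing $H_j$ by $\hat H_j$ in the difference thus costs $O(\|\chi\|_\infty\delta\eta)$.

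Expand $\hat H_j(h_j,\mathbf v_j)$ and $\hat H_j(0,\mathbf v_j)$ to order $K$ at $(0,\mathbf w_j)$. The terms free of $h_j$ cancel. The remaining terms have total expectation $\widetilde{\mathcal T}_\chi m(s)$, and the remainder is $O(\|\chi\|_\infty\delta^{K+1})$. □

### B.2. Proof of Lemma 3.2

Let $\mathcal S_\sigma=\operatorname{span}\{\partial_\sigma^l\varphi_\sigma:0\le l\le K\}$.

**Lemma B.1.** *Assume (A3).*

*(i) The functions $\partial_\sigma^l\varphi_\sigma$, $l\ge0$, are linearly independent on every open interval. For $l\ge1$ their integral over $\mathbb R$ is zero.*

*(ii) Let $A$ be analytic on $\mathbb R$, with $A\varphi_\sigma\in\mathcal S_\sigma$ for all $\sigma$ in a nondegenerate interval. Then $A=0$ under either of the following conditions:*

- *(a) $\int A\varphi_\sigma=0$ for all those $\sigma$;*
- *(b) there is an analytic $B$ such that $B\varphi_\sigma+(A\varphi_\sigma)'\in\mathcal S_\sigma$ for all those $\sigma$.*

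*Proof.* Let $D=z\,d/dz$. Then $\partial_\sigma^l\varphi_\sigma(z)=\sigma^{-l-1}(Q_l(D)\varphi)(z/\sigma)$, where $Q_l$ has exact degree $l$. For $l\ge1$ it is divisible by $D+1$.

An analytic function annihilated by a nonzero $Q(D)$ is a polynomial, since its Taylor coefficients satisfy $Q(i)a_i=0$. As $\varphi$ is not a polynomial, the independence in (i) follows.

For $u=Q(D)\varphi$ and $s\in\{0,1,2\}$, integration by parts gives

$$\int_0^\infty z^su(\pm z)dz=Q(-s-1)\int_0^\infty z^s\varphi(\pm z)dz.\tag{B.1}$$

The case $s=0$ completes (i). Formula (B.1) also shows that, for $u\in\mathcal S_1$, the two integrals on the left cannot have opposite signs.

For (ii), $A(\sigma z)\varphi(z)\in\mathcal S_1$. Differentiating in $\sigma$ places all the functions $(D^iA)(\sigma z)\varphi(z)$ in this finite-dimensional space. They are therefore linearly dependent, and $A$ is a polynomial. Separating powers of $\sigma$ gives $z^j\varphi\in\mathcal S_1$ for every power $z^j$ that occurs in $A$. The sign property forces $j$ to be even.

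Under (a), separating powers of $\sigma$ gives $\int z^j\varphi=0$ for each such $j$. This is impossible, so $A=0$.

Under (b), the functions $B(\sigma z)\varphi(z)$ also lie in a fixed finite-dimensional space, so $B$ is a polynomial. Suppose that $z^j$ occurs in $A$. The coefficient of $\sigma^{j-1}$ in

$$B(\sigma z)\varphi(z)+\sigma^{-1}\partial_z\{A(\sigma z)\varphi(z)\}$$

shows that $u=(z^j\varphi)'+bz^{j-1}\varphi\in\mathcal S_1$ for some constant $b$, with $b=0$ if $j=0$. Choose $s\in\{1,2\}$ with $s\ne b$. Since $z^j\varphi\in\mathcal S_1$, the function $z^{s+j}\varphi$ is integrable. Since $j$ is even, integration by parts yields

$$\int_0^\infty z^su(\pm z)dz=\pm(b-s)\int_0^\infty z^{s+j-1}\varphi(\pm z)dz .$$

This contradicts the sign property. □

For the rest of this section the pilots are $(\mu,k)$. Thus $y_t$ and $\mathbf w_t$ are continuous functions of the path, while $(h,\mathbf v)$ are free variables. Choose $R$ so that $(U,Z_*)$ has positive clearance. The operators do not depend on $Y$, which is chosen last.

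Call a test *admissible* if its clearance is positive. Call a path *interior* if all its entries lie in $(-R,R)$. For a vector function $u$ on $\mathcal C$, put

$$M_t=\sum_{a\ge1,\beta}u_{a\beta}(S_t)\,\partial_h^a\partial_{\mathbf v}^\beta\big|_{(0,\mathbf w_t)} .$$

**Step 1: Finitely many admissible tests make $A_0(s)$ injective for all $s$.**

Fix $s\in\mathcal C$. Suppose that a vector $u(s)\ne0$ is annihilated by the $j=0$ rows of all admissible tests. Then, for $\mathbf z$ in a nonempty open set on which $z_0\ne0$,

$$M_0\Big[\kappa(\mathbf z_{<q};h,\mathbf v)\big\{k(z_q\mid z_{q-1}^2,\dots,z_1^2,(z_0-h)^2)-k(z_q\mid\mathbf z^\star)\big\}\Big]=0 .$$

Only the factor in braces involves $z_q$. By (A2) and Lemma B.1(i), its $h$-derivatives of orders $1,\dots,K$ are linearly independent functions of $z_q$. Taking the highest power of $\partial_h$ in $M_0$ gives a nonzero polynomial $P$ with $P(\partial_{\mathbf v})\kappa(\mathbf z_{<q};0,\mathbf v)=0$ at $\mathbf w_0$.

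Only the last factor of this $\kappa$ involves $z_{q-1}$. That factor depends on $\mathbf v$ through $v_1$ alone, which occupies its $q$th slot. Taking the highest power of $\partial_{v_1}$ gives a nonzero operator in $v_2,\dots,v_q$ that annihilates $\kappa(\mathbf z_{<q-1};0,\mathbf v)$. After $q$ such steps, a nonzero constant annihilates $1$, which is a contradiction.

So finitely many tests give injectivity at $s$. By continuity they do so near $s$, and $\mathcal C$ is compact.

**Step 2: A local form of the homogeneous equation.**

In Steps 2–4, let $u$ be continuous, with $u_{1,0}=0$ and $\mathcal G_\psi\mathcal T_\chi u=0$ for all admissible tests. We shall prove that $u=0$.

For $j<t$, let $V_{jt}$ consist of the first $q$ entries of $(y_{t-1}^2,\dots,y_{j+1}^2,(y_j-h)^2,\mathbf v)$. For smooth $F(h,\mathbf v)$, define

$$L_tF=M_tF+\sum_{j=t-q}^{t-1}\frac{M_j\big[\kappa(y_j,\dots,y_{t-1};h,\mathbf v)\{F(0,V_{jt})-F(0,\mathbf w_t)\}\big]}{\kappa(y_j,\dots,y_{t-1};0,\mathbf w_j)} .$$

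This is a combination of derivatives of orders $1,\dots,K$ at $(0,\mathbf w_t)$. Its terms containing $\partial_h$ make up $M_t$. It depends on the path only through $x_{t-q-r},\dots,x_{t-1}$.

The definition of $\mathcal T_\chi$ gives, for $s\in\mathcal C\cap\operatorname{supp}\psi$ and an admissible test,

$$\mathcal T_\chi u(s)=\int\chi(\mathbf z)\Delta(s,\mathbf z)d\mathbf z,\qquad\Delta(s,\mathbf z)=L_q[k(z_q-h\mid\mathbf v)].$$

Here $L_q$ is computed along the path from $S_0=s$ with $\mathbf y_{<q}=\mathbf z_{<q}$. The hypothesis says that $\mathcal T_\chi u$ is constant on $\{\psi>0\}$. Tests with small supports therefore show that

$$\Delta(s,\mathbf z)\text{ is locally constant in }s\text{ wherever this path is interior.}\tag{B.2}$$

Next, if $F$ depends only on $\mathbf v$ and $F(\mathbf w_{t+1})=0$, then

$$L_t\big[k(y_t-h\mid\mathbf v)\,F((y_t-h)^2,\mathbf v')\big]=k(y_t\mid\mathbf w_t)\,L_{t+1}F.\tag{B.3}$$

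To see this, compare the two sides term by term. The term $M_t$ on the left is the summand $j=t$ on the right. The summands $t-q<j<t$ agree by the product form of $\kappa$. The summand $j=t-q$ on the left vanishes, because $V_{jt}'$ is constant.

By (A2), $(h,\mathbf v',\sigma)$ are local coordinates. In these coordinates write

$$L_t=\sum_{a,\beta',l}\frac{c_{a\beta'l}}{a!\,\beta'!}\,\partial_h^a\partial_{\mathbf v'}^{\beta'}\partial_\sigma^l,\qquad W_{a\beta'}=\sum_lc_{a\beta'l}\,\partial_\sigma^l\varphi_\sigma\in\mathcal S_\sigma,$$

where $\sigma=\sigma(\mathbf w_t)$. Leibniz' rule gives

$$E^t_{a\beta'}(z):=L_t\big[k(z-h\mid\mathbf v)\,h^a(\mathbf v'-\mathbf w_t')^{\beta'}\big]=\sum_{i\ge0}\frac{(-1)^i}{i!}W^{(i)}_{a+i,\beta'}(z).\tag{B.4}$$

These functions are analytic in $z$. Given $\mathbf w_t$, they determine $L_t$, by downward induction on $a$ and Lemma B.1(i). Moreover, $M_t=0$ if and only if $W_{a\beta'}=0$ for all $a\ge1$ and all $\beta'$.

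**Step 3: A deformation argument.**

*Claim.* Let $(x_{t-q-r},\dots,x_{t-1})$ move along a continuous curve, indexed by $\xi\in[0,1]$. Suppose that $y_{t-q+1},\dots,y_{t-1}$ stay fixed and that $y_{t-q}^2$ does not. Let $T>t$. Suppose that, for all $(y_t,\dots,y_{T-1})$ in a nonempty open set, the continued path is interior for every $\xi$ and $L_T$ does not depend on $\xi$. Then $M_t=0$ along the curve.

Let $t\le t'<T$, and suppose that $L_{t'+1}$ is free of $\xi$ on the corresponding projection of the open set. For $z=y_{t'}\ne0$, the map $h\mapsto(z-h)^2$ is invertible near zero. So (B.3) applies to every nonconstant monomial in (B.4), with a function $F$ that is free of $\xi$. Hence

$$E^{t'}_{a\beta'}(z)/k(z\mid\mathbf w_{t'})\ \text{ is free of }\xi\text{ for }(a,\beta')\ne0.\tag{B.5}$$

This holds for $z$ in an interval, and then for all $z$ by analyticity.

If $t'>t$, then $y_{t'-q},\dots,y_{t'-1}$ are free of $\xi$, and so is $\mathbf w_{t'}$. By (B.2), the function

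$$E^{t'}_{00}(z)=\Delta\big(S_{t'-q},(y_{t'-q},\dots,y_{t'-1},z)\big)$$

is free of $\xi$ as well. Thus $L_{t'}$ is free of $\xi$. Backward induction now gives (B.5) at $t'=t$. At that time $\sigma=\sigma(\mathbf w_t)$ ranges over a nondegenerate interval, by (A2).

Suppose that $M_t\ne0$ for some $\xi$. Choose $\beta'$, and then the largest $a\ge1$, such that $W_{a\beta'}\ne0$ for some $\xi$. Put $A=E^t_{a\beta'}/\varphi_\sigma$ and $B=E^t_{a-1,\beta'}/\varphi_\sigma$. By (B.4),

$$A\varphi_\sigma=W_{a\beta'}\in\mathcal S_\sigma,\qquad B\varphi_\sigma+(A\varphi_\sigma)'=W_{a-1,\beta'}\in\mathcal S_\sigma .$$

The function $A$ is free of $\xi$. If $(a-1,\beta')\ne0$, so is $B$, and Lemma B.1(ii)(b) gives $A=0$. Otherwise $(a,\beta')=(1,0)$, and

$$\int A\varphi_\sigma=c_{100}=u_{1,0}(S_t)=0 .$$

Lemma B.1(ii)(a) then gives $A=0$. Both cases contradict the choice of $a$, and the claim follows.

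**Step 4: The function $u$ vanishes.**

For an open box $O\subset(-R,R)^p$, let $\ell(O)\in\{0,\dots,p\}$ be the smallest $\ell$ such that $\mu$ depends only on its first $\ell$ arguments on $O$. Call $O$ *stable* if all its open sub-boxes have the same $\ell$. Every box contains a stable box, and sub-boxes of a stable box are stable.

Start with many open intervals $I_i\subset(-R,R)$. Shrink them finitely often, so that $I_{i_1}\times\dots\times I_{i_p}$ is stable whenever $i_1>\dots>i_p$. Colour each such index set by its value of $\ell$. Ramsey's theorem says that, for a fixed number of colours, a large enough finite set has a subset of any prescribed size whose $p$-element subsets all have one colour (Ramsey, 1930).

After relabelling, we obtain an arbitrarily long list of intervals and one value $\ell$ with the following property. On paths with $x_i\in I_i$, every $y_t$ depends only on $x_t,\dots,x_{t-\ell}$. Moreover, $y_t$ is nonconstant in $x_{t-\ell}$ for a dense set of values of the other coordinates. The last assertion follows from stability if $\ell\ge1$ and is immediate if $\ell=0$.

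Take $t$ far from both ends of the list, and vary only $x_{t-q-\ell}$. This changes $y_{t-q}$ and no later $y$. With $T=t+q+r$, it does not change $L_T$. Step 3 gives $M_t=0$ for a dense set of these paths, and continuity gives it for all of them.

Apply this at $q+1$ consecutive times. We obtain a nonempty open set $\mathcal O$ of interior strings of length $q+r$ such that $L_T=0$ whenever $(x_{T-q-r},\dots,x_{T-1})\in\mathcal O$.

Now let $s$ be any interior state. Form a path consisting of $q$ zeros, then the entries of $S_t=s$, then a string from $\mathcal O$. Vary $y_{t-q}$ slightly, keeping the earlier $x$'s and the later $y$'s up to time $t-1$ fixed. By continuity of $\mu$, for all $(y_t,\dots,y_{T-1})$ near their original values the path stays interior and ends in $\mathcal O$. Hence $L_T=0$ throughout, and Step 3 gives $u(s)=0$. By continuity, $u=0$ on $\mathcal C$.

**Step 5: Finitely many tests suffice.**

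Start with the tests of Step 1, and define $\mathcal P$ and $\mathcal Q$ by (3.17). Then

$$\sum_{i<r}\mathcal P^iA_0^+\mathcal A=I-\mathcal Q.\tag{B.6}$$

The operator $\mathcal Q$ has a continuous kernel, so it is compact on $L^2(\mathcal C)$. The null space of $\mathcal A$ is therefore finite-dimensional and consists of continuous functions.

By Step 4, any nonzero element of this null space is removed by some further admissible test. Adding finitely many tests thus makes $\mathcal A$ injective. The enlarged operator again satisfies (B.6) with a compact $\mathcal Q$, so injectivity implies that it is bounded below on $L^2(\mathcal C)$. Finally choose $Y$ large enough for (3.2). The margin is then positive. □

### B.3. Proof of Lemma 3.3

We have $E[y_0\mid S_0]=h_0=m_{1,0}(S_0)$. The operator $\mathcal G_\psi$ annihilates constants, and $\theta(\chi_i)-\theta^\circ(\chi_i)=O(\eta)$. By (3.3), $\widetilde{\mathcal G}_{\psi_i}$ maps this constant to a function of size $O(\delta\eta)$. Lemma 3.1 therefore gives

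$$\widetilde{\mathcal A}m=o+O(\rho).$$

By (3.17) and (B.6), $\mathcal B\mathcal A=I$ on bounded measurable functions. The margin bounds $|\mathcal A|$ and $|\mathcal B|$. By (3.3), the operator $\mathcal E=I-\widetilde{\mathcal B}\widetilde{\mathcal A}$ has supremum norm $O(\delta)$.

Iterate the relation $m=\mathcal Em+\widetilde{\mathcal B}o+O(\rho)$ a total of $K$ times. Since $\mathcal E^Km=O(\delta^{K+1})$, we obtain $m=\bar m+O(\rho)$. Lemma 3.1 with $E=U$ gives the statement on $\bar\theta_\chi$. The moment bound holds because only finitely many twins with bounded $|\cdot|$ are composed. □

### B.4. Proofs of Theorems 3.1–3.3

We repeatedly use the following fact. If $\zeta_t$ is $\mathcal F_{t+J}$-measurable and $E[\zeta_t\mid\mathcal F_{t-1}]=0$, then terms more than $J$ apart are orthogonal, so

$$E\Big(\sum_t\zeta_t\Big)^2\le(2J+1)\sum_tE\zeta_t^2.\tag{B.7}$$

It is applied conditionally on the data that produced the pilots. By ergodicity and positivity of $k$, the number of visits to $U$ in any block, divided by $n$, converges in probability to a positive constant.

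**The regressogram.** Let $\mu$ be locally Hölder with exponent $\alpha$. Partition $\mathbb R^p$ into cells of side $b=n^{-1/(2\alpha+2p)}$. In each cell, average $x_t$ over those times in the first half for which $S_{t-p}\in U$ and $X_{t-1}$ lies in the cell. Use zero for empty cells.

Given $S_{t-p}\in U$, the density of $X_{t-1}$ is bounded below on each compact set. Sum (B.7) over the cells that meet such a set. This shows that all their counts are within $O_p(\sqrt n)$ of sums of conditional probabilities, which are of order at least $nb^p\gg\sqrt n$. The same argument bounds all the sums of $\varepsilon_t$ by $O_p(\sqrt n)$.

The error is thus $O_p(b^\alpha+n^{-1/2}b^{-p})$, and (A4) holds with $c=\alpha/(2\alpha+2p)$.

**The histogram.** Use cells of side $b=n^{-c}$ for $(y_t,\dots,y_{t+q})$, restricted to times with $S_t\in U$. Divide each count by $b$ times the count for its first $q$ coordinates.

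As above, on a compact set the latter counts are all of order at least $nb^q$. Given $\mathcal F_{t+q-1}$, the density of $y_{t+q}$ is $k(\,\cdot-h_{t+q}\mid\mathbf v_{t+q})$. By (B.7), the ratio estimates $k(z_q\mid\mathbf z^\star)$ uniformly on compact sets, with error

$$O_p(n^{-c}+n^{-1/2}b^{-q-1})=O_p(n^{-c}).$$

**Legendre projection.** Let $P_\iota$ be the orthonormal tensor Legendre polynomials on $\mathcal D_Y$. The coefficient of $P_\iota$ in $k$ is $\theta(\chi_\iota)$, where

$$\chi_\iota(\mathbf z)=P_\iota(z_q,\mathbf z^\star)\,1\{|z_q|\le Y\}\prod_{j<q}2z_j\,1\{0\le z_j\le Y\}.$$

Retain coordinate degrees up to $N=\lceil n^\gamma\rceil$. The number of terms, the norms $\|P_\iota\|_{C^l}$ and the norms $\|\chi_\iota\|_\infty$ are all $O(N^C)$, for an exponent $C$ that depends only on $q$ and $l$. Since $k$ is infinitely differentiable, the truncation error in $C^l$ is smaller than every power of $1/N$.

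Suppose that the sum of the absolute coefficient errors is $O_p(N^{C'}n^{-\nu'})$, for a fixed $C'$. Choosing $\gamma$ small then gives a $C^l$ error of $O_p(n^{-\nu''})$, for any prescribed $\nu''<\nu'$. Applied to the histogram, this gives the exponent $\nu_0=c/2$ for every $Y$ and $l$.

**Proof of Theorem 3.1(a).** Suppose that pilots with exponent $\nu_i\ge c/2$ are available for every $Y$.

As the pilots converge to $(\mu,k)$, paths and window kernels converge uniformly, because $\mu$ and the tests are continuous. Hence every margin converges in probability to its value at $(\mu,k)$. By Lemma 3.2, one of these limits is positive. With probability tending to one, only designs from a fixed finite set receive weight, and their margins are bounded away from zero. The weights converge in probability.

For these designs, (3.1) holds with probability tending to one, with $\delta=n^{-c/4}$ and $\eta=O_p(n^{-\nu_i})$. Since $K\ge4/c$, we have $\rho=O_p(n^{-\nu_i-c/4})$. By Lemma 3.3,

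$$\hat\theta(\chi)-\theta(\chi)=\frac{\sum_{t\in\mathcal I}1\{S_t\in U\}\big(\Xi_{\chi,t}-E[\Xi_{\chi,t}\mid\mathcal F_{t-1}]\big)}{\sum_{t\in\mathcal I}1\{S_t\in U\}}+O(\|\chi\|_\infty\rho).\tag{B.8}$$

By (B.7), the numerator has conditional second moment $O(n\|\chi\|_\infty^2)$. Legendre projection therefore yields any exponent below $\min(\nu_i+c/4,1/2)$, and in particular $\nu_{i+1}$. A number of passes bounded in terms of $c$ reaches $\nu$. □

**Proof of Theorem 3.1(b).** On the last block, $\rho=o_p(n^{-1/2})$. Let $\Xi^0_\chi$ be the averaged proxy computed with $(\mu,k)$ as pilots. Lemma 3.3 with $\delta=\eta=0$ shows that its conditional mean on $U$ is $\theta(\chi)$.

For continuous $\chi$, the kernels of $\mathcal T_\chi$, $\mathcal A$ and $\mathcal Q$ converge uniformly. The operator $(\mathcal A^*\mathcal A)^{-1}\mathcal A^*$ converges in the $L^2$ operator norm, so $\mathcal B$ converges in $|\cdot|$. Consequently, with the pilots held fixed inside the expectation,

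$$\sup_{s\in U}E[(\Xi_\chi-\Xi_\chi^0)^2\mid S_0=s]\to0\quad\text{in probability.}$$

By (B.7), the numerator in (B.8) equals $\sum_{t\in\mathcal I}\zeta_t+o_p(\sqrt n)$, where $\zeta_t=1\{S_t\in U\}(\Xi^0_{\chi,t}-\theta(\chi))$.

Write

$$\zeta_t=\sum_{j=0}^J\big(E[\zeta_t\mid\mathcal F_{t+j}]-E[\zeta_t\mid\mathcal F_{t+j-1}]\big)$$

and regroup the terms by $t+j$. Up to $O_p(1)$, the sum is a martingale with stationary, ergodic, square integrable differences. Such a martingale, divided by $\sqrt n$, has a centred Gaussian limit (Billingsley, 1961). The Cramér–Wold device gives joint convergence.

By linearity in $\chi$, the same conclusion holds for functions computed from the pilots, provided they have a common compact support and converge uniformly in probability to continuous limits. □

**Proof of Theorem 3.2.** The function $\Lambda(\mathbf v)=E(1-\sigma(\mathbf v)|e_0|)_+$ has a strictly negative derivative with respect to $\sigma$. By (A5), the matrix $\Omega=\int\omega\nabla\Lambda\nabla\Lambda^\top d\mathbf v$ therefore has the same column space as $\Gamma$.

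The columns of $\Theta$ lie exactly in this space, and $\Theta\to\Omega$ in probability. The functions $\chi_{ij}$ converge uniformly, so $\sqrt n(\hat\Theta-\Theta)$ has a centred Gaussian limit.

Thus $\tilde d$ singular values of $\hat\Theta$ stay away from zero, and the others are $O_p(n^{-1/2})$. This proves that $P(\hat d=\tilde d)\to1$. First-order perturbation of the spectral projection of $\hat\Theta\hat\Theta^\top$ gives

$$\hat\Pi-\Pi=G+G^\top+o_p(n^{-1/2}),\qquad G=(I-\Pi)(\hat\Theta-\Theta)\Omega^+,$$

where $\Omega^+$ is the Moore–Penrose inverse. The Gaussian limit follows.

For uniformity, take any sequence $\mu_n\in\mathcal H_\alpha$. By the Arzelà–Ascoli theorem, we may pass to a subsequence that converges locally uniformly to a continuous $\mu$.

The chain $\mathbf v_t$ has a positive $q$-step density, so it has at most one stationary law, and this law does not involve $\mu_n$. Also, $S_t\in U$ whenever the last $r$ residuals lie in $[-1,1]$. Visits to $U$ therefore remain of order $n$.

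The pilots converge to $(\mu,k)$, and Lemma 3.2 applies to this limit. All the error bounds above then hold along the subsequence. This proves the uniform version of (3.19). □

**Proof of Theorem 3.3.** Since $m_{2,0}(S_t)=h_t^2/2$, Lemma 3.3 and (B.7) show that

$$\frac2{|\mathcal I|}\sum_{t\in\mathcal I}1\{S_t\in U\}(\Xi^m_t)_{2,0}$$

estimates the excess loss with error $O_p(n^{-1/2})$. For the second quantity, use $\varepsilon_t^2=y_t^2-h_t^2-2h_t\varepsilon_t$. The first term is observed, and the average of the second has just been estimated. The third is a martingale difference with bounded conditional variance on $\{S_t\in U\}$. □

### B.5. Proof of Theorem 4.1

In both models the conditional mean lies in $[-1,1]$ and the conditional variance lies in $[1,2]$. The state chain therefore satisfies Doeblin's condition uniformly in $(\mu,\vartheta)$.

In Model R, conditions (A1)–(A5) hold, visits to $U$ are uniformly of order $n$, and $k$ depends smoothly on $\vartheta$. The subsequence argument above thus applies to sequences $(\mu_n,\vartheta_n)$. This proves the first assertion.

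For Model O, let $b=c_1n^{-2/p}$ and $\tau=c_2b^{2\alpha}/\ln n$, with small constants $c_1$ and $c_2$. Let $G_0(X)$ and $G_1(X)$ be the variance functions at $\vartheta_0=\pi/4$ and $\vartheta_1=\pi/4+\tau$. Both the supremum norm and the Lipschitz constant of $G_0-G_1$ are at most $C\tau$. Define

$$a_0^2=2C\tau,\qquad a_1^2=2C\tau+G_0-G_1 .$$

Then $G_0+a_0^2=G_1+a_1^2$. Each $a_i\ge0$ has supremum norm and Lipschitz constant $O(\sqrt\tau)$.

Choose a compactly supported Lipschitz function $\phi$ with $\sum_{j\in\mathbb Z^p}\phi(X-j)^2=1$. Under hypothesis $i$, take $\vartheta=\vartheta_i$ and

$$\mu(X)=a_i(X)\sum_j\zeta_j\,\phi(X/b-j),$$

where the $\zeta_j$ are independent standard normal variables clipped at $\pm3\sqrt{\ln n}$. The supremum norm of $\mu$ is $O(\sqrt{c_2}\,b^\alpha)$, and its Lipschitz constant is $O(\sqrt{c_2}\,b^{\alpha-1})$. So $\mu\in\mathcal H_\alpha$ if $c_2$ is small.

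Start the chain at time $-n$ from $p$ independent standard normal values. By Doeblin's condition, this changes the law of the sample by $o(1)$ in total variation, uniformly in $\mu$. Only $O(n)$ coefficients are used, so removing the clipping also changes each mixture by $o(1)$.

Reveal each $\zeta_j$ when it is first used. Until some coefficient is used twice, either mixture can be coupled exactly to the chain

$$x_t\mid\mathcal F_{t-1}\sim N\big(0,(G_0+a_0^2)(X_{t-1})\big).$$

A second use requires two lag vectors within distance $C'b$ of each other. The conditional densities of this chain are bounded. Conditioning successively on the coordinates of the later vector bounds the probability for each pair by $C''b^p$, even when the two vectors overlap. The probability of any second use is thus $O(n^2b^p)$, which is at most $1/8$ for small $c_1$.

The two mixtures are therefore within $1/4+o(1)$ in total variation, while their projections differ by $\sin\tau$. For every estimator, the probability of an error of at least $(\sin\tau)/2$ is at least $3/8-o(1)$ under one of the mixtures. Since $\tau$ is a constant multiple of $n^{-4\alpha/p}/\ln n$, the theorem follows. □
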